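# Estimating the Centre of a Homothetic Function: Root-n Thresholds and Local Minimax Variances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E(Y\mid X=x)=h[g(x-a)]$ for $x\in\mathbb R^{d+1}$, where $g$ is linearly homogeneous, $h$ is increasing, and both are unknown with Hölder smoothness $p>1$. We study estimation of the centre $a$, uniformly over a neighbourhood of an identified reference model with an analytic link. We assume a bounded response, a regular support, and a design density that is known or sufficiently smooth. Root-$n$ estimation is possible if and only if $d\le 2Kp$, where $K\in\{2,3,\ldots,\infty\}$ is the least order of a certain differential equation solved by the reference link. Logarithmic and power links have $K=2$, the translog has $K=3$, and probit and logit have $K=\infty$. When root-$n$ estimation is possible and $d/2p\notin\{2,3,\ldots\}$, we also find the exact local asymptotic minimax variance. It equals the usual semiparametric bound for $d<4p$, and it can jump at each of $4p,6p,8p,\ldots$.

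JEL Codes: C14, C21, D24.

Keywords: Efficiency Bound; Higher Order Orthogonality; Homothetic Function; Matching; Minimax; Overhead Inputs; Subsistence Quantities.

## 1 Introduction

Let $(Y_i,X_i)$, $i=1,\ldots,n$, be a random sample with $X_i\in\mathbb R^{d+1}$, $d\ge1$, and let $r(x)=E(Y\mid X=x)$. Suppose that

$$r(x)=h[g(x-a)], \tag{1}$$

where $g$ is linearly homogeneous and $h$ is strictly increasing. Lewbel and Linton (2003, 2007) estimate $g$ and $h$ when $a=0$, by matching values of $r$ along rays from the origin. This paper asks how well the data can locate the point from which the rays start.

In production, $a$ is a vector of overhead inputs. In consumption it is a subsistence bundle, as in R. Stone (1954) and Blackorby, Boyce and Russell (1978). Those models give $g$ a parametric form. If $g$ is only $p$ times differentiable, its best rate of estimation is $n^{-p/(2p+d)}$. The familiar requirement that nuisance functions converge faster than $n^{-1/4}$ (Newey 1994) then holds only for $d<2p$.

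The true limit depends on the link. Put $H(t)=h(e^t)$. Define the *order* $K$ of the link as the least integer for which

$$e^{-t}H'(t),\quad H'(t),\quad H''(t),\ \ldots,\ H^{(K)}(t) \tag{2}$$

are linearly dependent, with $K=\infty$ if there is none. Also put

$$M=\max\{1,\lceil d/2p\rceil-1\}. \tag{3}$$

Our results concern the worst case over a small fixed neighbourhood of an identified reference model, whose link is analytic and has order $K$. Other members of the neighbourhood need only have $h$ and $g$ of smoothness $p>1$. We assume that $Y$ is bounded, that the support of $X$ is regular, and that its density is known or sufficiently smooth.

The first result is that $a$ can be estimated at rate $n^{-1/2}$ exactly when $d\le2Kp$. With $p=2$, this allows nine inputs near a homogeneous technology, thirteen near a homothetic translog, and any number near a probit model.

The second result gives the variance in the root-$n$ case, provided $d/2p\notin\{2,3,\ldots\}$. The usual efficient score is found by projecting out changes in the link and, on each ray, the function $H'$. We show that one must project out $H',\ldots,H^{(M)}$ on each ray, and that this is enough. In a probit example every increase in $M$ raises the variance. There the centre is root-$n$ estimable in all dimensions, but for $d>4p$ no estimator attains the semiparametric bound uniformly.

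Ritov and Bickel (1990) and Robins and Ritov (1997) showed that information bounds need not be attainable. The threshold $d=4p$ is familiar from smooth integral functionals and missing data problems; see Birgé and Massart (1995) and Robins et al. (2008, 2009). Here it is the first of a sequence of thresholds. Our lower bound uses fine random perturbations, as those papers do. Perturbations with prescribed moments appear in work on variance estimation by Wang et al. (2008); see Aronow and Lopatto (2026) for recent results on that problem.

Projecting a score off higher derivatives with respect to a nuisance parameter is also an existing idea. See Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), and Bonhomme, Jochmans and Weidner (2024), who use it to reduce bias. We show that in model (1) a particular order of projection is forced on every estimator, and we carry out that projection with an unknown link. Our estimator also uses undersmoothing on separate subsamples, as in Newey and Robins (2018), and unbiased estimates of the terms of a Taylor series, as in Zhou, Li and Zhang (2021). We know of no earlier rate or efficiency theory for $a$ when both $g$ and $h$ are unknown.

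Section 2 treats identification and Section 3 defines the estimator. Section 4 states the bounds, Section 5 evaluates them in an example, and Section 6 describes what remains open. The main proofs are in the appendix.

## 2 Identification

**ASSUMPTION A.** $X$ has a positive density $f$ on a bounded, connected, open set $\Omega$, and $\inf_\Omega(x_1-a_1)>0$. Equation (1) holds on $\Omega$. The function $g$ is positive, continuously differentiable and linearly homogeneous on $\{x:x_1>0\}$. The function $h$ has a continuous positive derivative.

Define

$$\theta=\frac{(x_2-a_2,\ldots,x_{d+1}-a_{d+1})}{x_1-a_1},\qquad m(\theta)=\log g(1,\theta),\qquad t=\log(x_1-a_1)+m(\theta).$$

Thus $\theta$ labels the ray, $t$ labels the level set, and $r=H(t)$. The map $x\mapsto(t,\theta)$ is a diffeomorphism of $\Omega$ onto an open set $O$, with $dx=(x_1-a_1)^{d+1}dt\,d\theta$. Let

$$G(\theta)=\nabla g(1,\theta),\qquad Q(t)=e^{-t}H'(t),\qquad S=Q(t)G(\theta).$$

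The derivative of (1) with respect to $a$ is $-S$.

**THEOREM 1.** *Let Assumption A hold. If $\operatorname{var}G(\theta)$ is nonsingular, then every representation of $r$ satisfying Assumption A has the same centre. If instead $v^\top\nabla g(x-a)$ is constant on a neighbourhood of $\overline\Omega$ for some $v\ne0$, then $a+sv$ is also a centre for all small $s$.*

PROOF. Suppose that $a$ and $a+v$ are both centres. By Euler's theorem, $(x-a)^\top\nabla r$ and $(x-a-v)^\top\nabla r$ are functions of $r$. So is their difference, and therefore $v^\top G(\theta)$ is a function of $t$. Since $(t,\theta)$ are coordinates, $v^\top G$ is locally constant, hence constant. Nonsingularity gives $v=0$.

Conversely, if $v^\top\nabla g=c$, then $g(x-a-sv)=g(x-a)-cs$ on $\Omega$ for small $s$. The constant $cs$ can be absorbed into $h$. ■

The exceptional case is essentially the translation homotheticity of Chambers and Färe (1998).

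### 2.1 Matching

A *window* is a product $J\times\Theta$ of an open interval and an open set, with closure contained in $O$. The set $\Theta$ need not be connected. Take $\psi\in C_c^\infty(J)$ and $w\in C_c^\infty(\Theta)$ with $\int w=0$. Then $\iint\psi w\,r\,dt\,d\theta=0$, because all rays have the same profile $H$.

Now build the coordinates from trial values $\bar a$ and $\widetilde m$:

$$x(t,\theta)=\bar a+e^{t-\widetilde m(\theta)}(1,\theta). \tag{4}$$

Write $v=\bar a-a$, $\Delta=m-\widetilde m$ and $p_*=\min(p,2)$. If $g$ and $h$ have smoothness $p>1$, Taylor's theorem gives

$$r(x(t,\theta))=H(t+\Delta(\theta))+Q(t+\Delta(\theta))G(\theta)^\top v+O(|v|^{p_*}). \tag{5}$$

The matching moment therefore responds linearly to $v$. The first $M$ powers of $\Delta$ drop out of its leading term if

$$\int w\,d\theta=0,\qquad \int\psi H^{(k)}dt=0,\quad k=1,\ldots,M. \tag{6}$$

These conditions are compatible with $\int\psi Q\ne0$ when $H$ is analytic and $M<K$.

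The following heuristic suggests why they are also necessary. Neighbouring sample rays are about $n^{-1/d}$ apart. Between them $m$ can fluctuate unseen by about $n^{-p/d}$. The $k$th moment of the fluctuation adds a term $c_k(\theta)H^{(k)}(t)$ to the apparent regression. This term can be of size $n^{-kp/d}$, which exceeds $n^{-1/2}$ when $d>2kp$.

### 2.2 Short Examples

1. Always $K\ge2$, since $H'>0$. Solving the differential equation shows that $K=2$ exactly when $h'(\gamma)=C\gamma^{\alpha}e^{-\beta/\gamma}$ for constants $C,\alpha,\beta$. This includes $\log\gamma$, the powers of $\gamma$, and the S-shaped link $e^{-1/\gamma}$.

2. If $H$ is a polynomial of degree $j$, then $K=j+1$. The homothetic translog fitted by Lewbel and Linton (2003) has quadratic $H$, so $K=3$.

3. Consider a threshold crossing model in the style of Matzkin (1992), with index $\log g(x-a)$. For probit, $H^{(k)}/H'$ is a polynomial in $t$ of degree $k-1$. For logit it is a polynomial in $H$ of degree $k-1$, while $e^{-t}=1/H-1$. In both cases $K=\infty$.

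## 3 Estimation Details

The estimator is tuned to a reference model $(a_0,m_0,H_0)$ of order $K>M$. The truth is required to lie within a small distance $\epsilon$ of it, and $\epsilon$ does not shrink with $n$.

Choose a finite sum $W=\sum\psi(t)w(\theta)$, with one window of the reference model for each term. Each $w$ takes values in $\mathbb R^{d+1}$, each term satisfies (6) for $H_0$, and

$$\iint WS_0^\top dt\,d\theta=\mathrm{Id}. \tag{7}$$

Lemma 1 shows that such weights exist. Below, an unindexed sum runs over these windows.

For each window choose nonnegative $\phi_0\in C_c^\infty(J)$ and $w_0\in C_c^\infty(\Theta)$, each with integral one. Choose $\phi_1,\ldots,\phi_M\in C_c^\infty(J)$ with $\int\phi_lH_0^{(k)}=1\{k=l\}$ for $1\le k,l\le M$. Fix $\theta_*\in\Theta$. When working in that window, we normalize every pair $(m,H)$, true or estimated, by $m(\theta_*)=m_0(\theta_*)$. This changes neither $r$ nor $S$.

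Let $\mathcal K$ be a bounded, compactly supported kernel on $\mathbb R^d$, with integral one and vanishing moments of orders $1,\ldots,\lceil p\rceil$. Write $\mathcal K_\ell=\ell^{-d}\mathcal K(\cdot/\ell)$ and set

$$\delta=\Big(\frac{\log n}{n}\Big)^{p/(2p+d+1)},\qquad \ell=n^{-\alpha},\qquad \alpha=\frac12\Big[\frac1d+\frac1{2(M+1)p}\Big].$$

Fix $N\ge1$ with $\delta^{N+1}=o(n^{-1/2})$, and $\mu>0$ with $\ell^p+\delta^{p_*-1}=O(n^{-\mu})$. Let $\Omega'\subset\Omega$ be a compact set whose interior contains the closures of all the windows. The subsamples below are disjoint, and each holds a fixed positive share of the data.

- On a first subsample, compute a local polynomial estimator $\widehat r$ and a kernel density estimator $\widehat f$, truncated to the bounds in Assumption B below. Use $\widehat f=f$ if $f$ is known. Let $(\widetilde a,\widetilde m,\widetilde H)$ minimize, to within $1/n$, the supremum distance on $\Omega'$ between (1) and $\widehat r$, over the neighbourhood defined in Section 4. Set $\bar a=\widetilde a$.

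- Take new subsamples $i=0,\ldots,N$, of sizes $n_0$ and $n_1=\cdots=n_N$. In each window use the coordinates (4). For a function $A$ supported in the window, define
$$\mathcal L_i[A]=\iint A\,\widehat r\,dt\,d\theta+\frac1{n_i}\sum_{(Y,X)\text{ in subsample }i}\frac{A(t(X),\theta(X))\,[Y-\widehat r(X)]}{(X_1-\bar a_1)^{d+1}\widehat f(X)},$$
where $X_1$ denotes the first coordinate of $X$.

- For $i=1,\ldots,N$, estimate the error in $\widetilde m$ by
$$\widehat\Delta_i(\theta)=\frac{\mathcal L_i[\phi_0\,\mathcal K_\ell(\theta-\cdot)]-\int\phi_0\widetilde H}{\int\phi_0\widetilde H'}.$$
Form the corrected moments
$$\widehat\Psi(\phi,w)=\sum_{j=0}^N\frac1{j!}\,\mathcal L_0\Big[\phi^{(j)}(t)\,w(\theta)\prod_{i=1}^j\widehat\Delta_i(\theta)\Big]. \tag{8}$$

- In each window, find $\widehat\psi\in\psi+\operatorname{span}(\phi_1,\ldots,\phi_M)$ solving the linear equations
$$\widehat\Psi(\widehat\psi^{(k)},w_0)=0,\qquad k=1,\ldots,M. \tag{9}$$

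- With $\widetilde Q$ and $\widetilde G$ computed from $\widetilde H$ and $\widetilde m$, replace $\bar a$ by
$$\bar a-\widehat\Gamma^{-1}\sum\widehat\Psi(\widehat\psi,w),\qquad \widehat\Gamma=\sum\Big(\int\widehat\psi\,\widetilde Q\Big)\int w\,\widetilde G^\top.$$

Perform the last four steps $\lceil1/(2\mu)\rceil+1$ times, and call the result $\widehat a$. If a required matrix is singular, or if $|\bar a-a_0|>2\epsilon$ at some stage, return $a_0$.

In expectation, (8) shifts each ray by the mean of $\widehat\Delta_i$. This mean can be accurate even when $\widehat\Delta_i$ is very noisy. Equations (9) impose (6) approximately, without pointwise estimates of high derivatives of $H$.

## 4 Distribution Theory

Write $\|\cdot\|_{C^p}$ for the Hölder norm and $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$. Fix $\Omega$, a number $p>1$, a constant $B$, and a compact interval $\mathcal J$. The model consists of all specifications satisfying Assumption A and the following.

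**ASSUMPTION B.**

B1. The observations are i.i.d., $|Y|\le B$, and $\sigma^2\ge1/B$.

B2. $\|m\|_{C^p}\le B$. The index $t$ takes values in $\mathcal J$, and on $\mathcal J$ we have $\|H\|_{C^p}\le B$ and $H'\ge1/B$.

B3. $1/B\le f\le B$ on $\Omega$. Either $f$ is known, or $\|f\|_{C^q(\Omega)}\le B$ for a given $q>(d+1)^2/(4p)$.

**ASSUMPTION C.** The reference model $P_0$ satisfies Assumption A, and satisfies Assumption B with a constant smaller than $B$. Let $(t_-,t_+)$ be the range of its index.

C1. $[t_-,t_+]$ is interior to $\mathcal J$, and $H_0$ is real analytic on a neighbourhood of $\mathcal J$.

C2. $\operatorname{var}G_0(\theta)$ is nonsingular.

C3. Every section $\{t:(t,\theta)\in O\}$ is an interval. For some $\eta>0$, every section that comes within $\eta$ of $t_-$ or $t_+$ has length at least $3\eta$.

Condition C3 holds if $O$ is a product set. It also holds if $\Omega$ is a box, $a_0$ lies strictly below the box in every coordinate, and $g_0$ has positive partial derivatives there. In that case $t$ is extreme only at two corners, and the rays through those corners cross the interior.

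Let $\mathcal U_\epsilon$ be the part of the model in which each of $a,m,H,f,\sigma^2$ is within $\epsilon$ of its reference value in the supremum norm. From now on $K$ is the order of $H_0$.

At $P_0$, use the inner product $E[D_1D_2/\sigma^2]$ for functions of $X$. Let $\mathcal T_M$ be the closure of the set of functions

$$\phi(t)+\sum_{k=1}^Mc_k(\theta)H_0^{(k)}(t),\qquad \phi\in C_c^\infty(\mathbb R),\quad c_k\in C_c^\infty(\mathbb R^d).$$

Let $S^*$ be the residual from projecting each coordinate of $S_0$ on $\mathcal T_M$, and define

$$I_M=E\big[S^*S^{*\top}/\sigma^2\big]. \tag{10}$$

Then $I_1\succeq I_2\succeq\cdots$. The matrix $I_1$ is the usual information for a conditional mean model, as in Chamberlain (1992).

Fix $c\ne0$ and a bounded, continuous, nondecreasing loss $L:[0,\infty)\to[0,\infty)$. Let $Z$ be standard normal, and put

$$\mathcal R_n(\epsilon)=\inf_{\widehat a}\sup_{P\in\mathcal U_\epsilon}E_P\,L\big(\sqrt n\,|c^\top(\widehat a-a)|\big),$$

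where the infimum is over all estimators.

**THEOREM 2.** *Let Assumptions A, B and C hold, with $M$ given by (3), and let $\epsilon>0$.*

*(i) If $d\le2Kp$, then $I_M$ is nonsingular and*
$$\liminf_n\mathcal R_n(\epsilon)\ge EL\big((c^\top I_M^{-1}c)^{1/2}|Z|\big).$$

*(ii) If $d>2Kp$, then $\mathcal R_n(\epsilon)\to\sup L$. No nonzero linear combination of $a$ has an estimator that is root-$n$ consistent uniformly on $\mathcal U_\epsilon$.*

*If $Y$ is binary under $P_0$, both statements also hold within the binary response model.*

**THEOREM 3.** *Let Assumptions A, B and C hold, and let $d\le2Kp$.*

*(i) For any tuning as in Section 3 and all small enough $\epsilon$, we have $\sqrt n(\widehat a-a)=O_p(1)$ uniformly on $\mathcal U_\epsilon$.*

*(ii) Suppose also that $d/2p\notin\{2,3,\ldots\}$. For every $\kappa>0$, the tuning and $\epsilon$ can be chosen so that, uniformly over $P\in\mathcal U_\epsilon$,*
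$$\sqrt n(\widehat a-a)\Longrightarrow N(0,\Sigma_P),\qquad \|\Sigma_P-I_M^{-1}\|\le\kappa.$$

Together these give the main conclusion.

**COROLLARY 1.** *Under Assumptions A, B and C, the centre is root-$n$ estimable uniformly on some $\mathcal U_\epsilon$ if and only if $d\le2Kp$. If this holds and $d/2p\notin\{2,3,\ldots\}$, then*

$$\lim_{\epsilon\downarrow0}\liminf_n\mathcal R_n(\epsilon)=\lim_{\epsilon\downarrow0}\limsup_n\mathcal R_n(\epsilon)=EL\big((c^\top I_M^{-1}c)^{1/2}|Z|\big).$$

The proof shows that Theorem 2(ii) covers two kinds of failure. For links such as $e^{-1/\gamma}$, fluctuations in $g$ imitate a change of centre even when the link is known. For logarithmic, power and translog links, the argument uses other links arbitrarily close to the reference link.

## 5 Numerical Results

The information (10) can be evaluated directly when, under $P_0$, $t$ and $\theta$ are independent and $\sigma^2$ depends only on $t$. The residual $S^*$ is then the product of $G-EG$ and the residual of $Q$ on $H',\ldots,H^{(M)}$. For the binary probit model this gives

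$$I_M=e_M\operatorname{var}G(\theta),\qquad e_M=\min_{\deg\pi<M}\int[e^{-t}-\pi(t)]^2\,\frac{H'(t)^2}{H(t)[1-H(t)]}\,dF(t),$$

where $F$ is the law of $t$ and $\pi$ ranges over polynomials.

Every step is strict. If $e_{M+1}=e_M$, the optimal residual $e^{-t}-\pi$ would be orthogonal to all polynomials of degree at most $M$, so it would change sign at least $M+1$ times. Rolle's theorem rules this out, because its $M$th derivative never vanishes. Taylor's theorem also gives $e_M\le CA^{2M}/(M!)^2$ if $t$ ranges over $(-A,A)$. The variance is thus finite for every $M$, but it grows faster than any geometric sequence.

For a specific case, choose $F$ so that the weight in the integral is constant on $(-1,1)$. Expanding $e^{-t}$ in Legendre polynomials gives the following values.

TABLE 1: Local minimax variance relative to the usual semiparametric bound

| Dimension | $M$ | $e_1/e_M$ (rounded) |
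|---|---|---|
| $d<4p$ | 1 | 1 |
| $4p<d<6p$ | 2 | 16.4 |
| $6p<d<8p$ | 3 | 600 |

## 6 Extensions and Conclusions

Under Assumptions A to C, the link determines how many inputs are compatible with locally uniform root-$n$ estimation of the centre. The ratio $d/2p$ determines how many derivatives of the link must be treated as nuisance directions.

### 6.1 Beyond the Threshold

If $d>2Kp$, run the estimator with $K-1$ in place of $M$ and with $\ell=n^{-1/d}$. The recursion (17) below uses only $M<K$ and $n\ell^d\ge1$. Here $d>2p+1$, so $\delta^2=o(\ell^p)$, and the recursion gives $\widehat a-a=O_p(n^{-Kp/d})$ uniformly on a small neighbourhood. We do not claim that this rate is optimal.

### 6.2 Remaining Questions

When $d/2p$ is an integer between $2$ and $K$, we have proved the root-$n$ rate and a lower bound, but have not found the exact constant. The estimator is tuned to a neighbourhood, and we have not studied data-driven tuning. Unknown rough design densities are not covered. Finally, the lower bound lets the error distribution vary with $x$, as it does in binary response. Restrictions such as independent additive errors could change the answer.

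## A Appendix

By (3), $d\le2(M+1)p$, with equality exactly when $d/2p\in\{2,3,\ldots\}$. If $M\ge2$ then $d>2Mp$. Since $K\ge2$, the condition $d\le2Kp$ is equivalent to $M<K$. The proofs use three lemmas, which are given in Section A.3.

### A.1 Proof of Theorem 2

In this proof $t,\theta,H,S$ and $\sigma^2$ refer to $P_0$. Fix $b\in\mathbb R^{d+1}$ and smooth compactly supported functions $\phi,c_1,\ldots,c_M$. Put

$$D=-b^\top S+\phi(t)+\sum_{k=1}^Mc_k(\theta)H^{(k)}(t),\qquad \iota=E[D^2/\sigma^2].$$

We construct mixtures over $\mathcal U_\epsilon$ that have centre $a_0+sb/\sqrt n$ and are locally asymptotically normal in $s$, with information $\iota$.

CONSTRUCTION. Let $z=[y-r_0(x)]/\sigma^2(x)$, which is bounded. For $\rho$ uniformly close to $r_0$, let $P[\rho]$ have density $1+z[\rho(x)-r_0(x)]$ with respect to $P_0$. This law has regression function $\rho$, the same design density, and the same support for $Y$. Its conditional variance is uniformly close to $\sigma^2$.

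Suppose first that $M\ge2$. Choose $\lambda=n^{-\alpha'}$ with $1/d<\alpha'<1/(2Mp)$, and put $\tau=\lambda^p/(\log n)^{p+1}$. Then $n\lambda^d\to0$ at a polynomial rate, and $\sqrt n\,\tau^M\to\infty$.

Cover the range of $\theta$ by a grid of cubes with side $\lambda$ and midpoints $\theta_j$. Let $\varphi_j$ be a smooth cutoff supported in cube $j$, with values in $[0,1]$. Take it to be zero within $\lambda/\log n$ of the boundary of the cube and one at distances above $2\lambda/\log n$, with $k$th derivatives of order $(\lambda/\log n)^{-k}$.

Choose polynomials $\pi_k$ with $\int_{-1}^1\pi_k(y)y^l\,dy=1\{k=l\}$ for $0\le l\le M$. Let the variables $\xi_j$ be independent, with $\xi_j/\tau$ having density

$$\frac12+\frac s{\sqrt n}\sum_{k=2}^M\frac{k!\,c_k(\theta_j)}{\tau^k}\,\pi_k(y),\qquad |y|\le1.$$

For fixed $s$ and large $n$, this is a probability density. Write $E_s$ for expectation over the $\xi_j$. By Taylor's theorem, for smooth $\Phi$,

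$$E_s\Phi(\xi_j)-E_0\Phi(\xi_j)=\frac s{\sqrt n}\Big[\sum_{k=2}^Mc_k(\theta_j)\Phi^{(k)}(0)+O\big(\tau\sup_{[-\tau,\tau]}|\Phi^{(M+1)}|\big)\Big]. \tag{11}$$

Let $\rho_s(x,\xi)$ be the regression function with parameters

$$a_0+\frac{sb}{\sqrt n},\qquad H+\frac{s\phi}{\sqrt n},\qquad m_0+\frac{sc_1}{\sqrt n}+\sum_j\xi_j\varphi_j.$$

The last sum has $C^p$ norm $O(1/\log n)$. Hence, for large $n$, $P[\rho_s(\cdot,\xi)]\in\mathcal U_\epsilon$ for all $\xi$. Let $\mathbb Q_{n,s}$ be the mixture over $\xi$ of the $n$-fold products of these laws.

Assign $x$ to cell $j$ if its reference coordinate $\theta$ lies in cube $j$. Moving the centre changes $\theta$ by $O(n^{-1/2})=o(\lambda/\log n)$. So on cell $j$ the function $\rho_s$ depends on $\xi$ only through $\xi_j$. There $\rho_0=H(t+\xi_j\varphi_j(\theta))$. Since $\tau\|\nabla\varphi_j\|_\infty\to0$, we have, uniformly in $x$ and $\xi$,

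$$\rho_s-\rho_0=\frac s{\sqrt n}\big[-b^\top S+\phi(t)+c_1(\theta)H'(t)+o(1)\big]. \tag{12}$$

LIKELIHOOD RATIO. The density of $\mathbb Q_{n,s}$ with respect to $P_0^n$ is $\prod_j\Lambda_{j,s}$, where

$$\Lambda_{j,s}=E_s\prod_{X_i\text{ in cell }j}\big\{1+z_i[\rho_s(X_i,\xi)-r_0(X_i)]\big\}.$$

Each cell has probability $O(\lambda^d)$. For a large fixed $k_0$, the chance that some cell holds more than $k_0$ observations is $O(\lambda^{-d}(n\lambda^d)^{k_0+1})=o(1)$. Outside that event, (11) and (12) give, uniformly in $j$,

$$\Lambda_{j,0}=1+O(\tau),\qquad V_j:=\Lambda_{j,s}/\Lambda_{j,0}-1=O(n^{-1/2}).$$

Under $\mathbb Q_{n,0}$ and given the design, the $V_j$ are independent with mean zero. At most $n$ of them are nonzero. The log likelihood ratio is therefore $\sum_jV_j-\frac12\sum_jV_j^2+o_p(1)$.

Call an observation good if it is alone in its cell and $\varphi_j(\theta)=1$ at that observation. The expected fraction of other observations is $O(n\lambda^d+1/\log n)=o(1)$. Their cells contribute $o_p(1)$ to $\sum_jV_j^2$, and also to $\sum_jV_j$ by a conditional variance bound. For a good observation, (11) and (12) give

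$$V_j=\frac s{\sqrt n}\,\frac{z_i}{\Lambda_{j,0}}\,[D(X_i)+o(1)],$$

where the $o(1)$ term is uniform and does not involve $Y_i$. Given the design, $z_i/\Lambda_{j,0}$ is bounded, has mean zero, and has variance $\sigma^{-2}(X_i)[1+o(1)]$. Lindeberg's theorem and the law of large numbers yield

$$\log\frac{d\mathbb Q_{n,s}}{d\mathbb Q_{n,0}}=sZ_n-\frac{s^2\iota}2+o_p(1),\qquad Z_n\Longrightarrow N(0,\iota), \tag{13}$$

with $Z_n$ not depending on $s$.

If $M=1$, omit the $\xi_j$. The observations are then i.i.d., and (13) follows from (12) by the same expansion.

THE RISK BOUND. We use the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5). If (13) holds for all $s$ with $\iota>0$, then for any statistics $T_n$ and any constant $u$,

$$\sup_{F\subset\mathbb R\text{ finite}}\liminf_n\max_{s\in F}E_{\mathbb Q_{n,s}}L(|T_n-us|)\ge EL(|u|\iota^{-1/2}|Z|).$$

Take $T_n=\sqrt n\,c^\top(\widehat a-a_0)$ and $u=c^\top b$. The risk under a mixture is at most the supremum of the risk over $\mathcal U_\epsilon$, so

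$$\liminf_n\mathcal R_n(\epsilon)\ge EL\big(|c^\top b|\,\iota^{-1/2}|Z|\big). \tag{14}$$

If $M<K$, then $I_M$ is nonsingular by Lemma 1. Take $b=I_M^{-1}c$, and choose $\phi$ and the $c_k$ so that $\iota$ approaches $b^\top I_Mb$. This proves (i).

Now let $K\le M$. By the definition of $K$,

$$\Pi(d/dt)H'=\beta_0e^{-t}H'$$

for a monic polynomial $\Pi$ of degree $K-1\ge1$ and a constant $\beta_0$.

If $\beta_0\ne0$, then $Q$ lies in the span of $H',\ldots,H^{(M)}$. Take $b=c$ and $\phi=0$, and let the $c_k$ approximate the corresponding multiples of $c^\top G$. Then $\iota$ can be made positive and arbitrarily small, and (14) gives (ii).

If $\beta_0=0$, let $H_\beta$ solve $\Pi(d/dt)H_\beta'=\beta e^{-t}H_\beta'$ with the same initial values as $H$. This solution is analytic. As $\beta\to0$, it converges to $H$ on $\mathcal J$ together with each derivative. For small $\beta\ne0$, the law $P[H_\beta(t)]$ satisfies Assumption C, and its $\epsilon/2$ neighbourhood lies in $\mathcal U_\epsilon$. Apply the preceding case to that law.

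All the laws used preserve the support of $Y$, which proves the statement about binary response. ■

### A.2 Proof of Theorem 3

All stochastic orders are uniform over $\mathcal U_\epsilon$, with $\epsilon$ small and fixed. Unmarked functions now refer to the true model $P$.

We use the standard supremum norm rates on the compact set $\Omega'$ (C. J. Stone 1982; Giné and Nickl 2016, Chapter 5):

$$\|\widehat r-r\|_\infty=O_p(\delta),\qquad \|\widehat f-f\|_\infty=O_p\big((\log n/n)^{q/(2q+d+1)}\big).$$

The inequality in B3 says that the two exponents sum to more than $1/2$.

Consider one update, and let $\mathbb E$ denote expectation given all earlier subsamples. Then $\mathbb E\mathcal L_i[A]=\iint Ar^*$, where

$$r^*=r+(\widehat r-r)(\widehat f-f)/\widehat f,\qquad \|r^*-r\|_\infty=o_p(n^{-1/2}).$$

Suppose that $v=\bar a-a=O_p(\delta)$. By Lemma 2 this holds at the first update. Put

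$$\zeta=n^{-1/2}+|v|,\qquad \beta=\ell^p+\delta^2+\zeta.$$

THE MEAN SHIFT. Work in one window. Lemma 2 gives $\|\Delta\|_\infty+\|\widetilde H-H\|_\infty=O_p(\delta)$. Integration by parts gives $\int\phi_0(\widetilde H'-H')=O_p(\delta)$. The function $s\mapsto\int\phi_0(t)H(t+s)\,dt$ has bounded derivatives of each order near zero, since the derivatives can be moved onto $\phi_0$. Hence, by (5), uniformly in $\theta$,

$$\frac{\int\phi_0(r^*-\widetilde H)\,dt}{\int\phi_0\widetilde H'}=\Delta(\theta)+s_n+O_p(\delta^2+\zeta),\qquad s_n=\frac{\int\phi_0(H-\widetilde H)}{\int\phi_0\widetilde H'}=O_p(\delta).$$

The mean $\bar\Delta=\mathbb E\widehat\Delta_i$ is the convolution of the left side with $\mathcal K_\ell$. Since $\|\Delta\|_{C^p}$ is bounded, we obtain, on the supports of $w$ and $w_0$,

$$\|\bar\Delta\|_\infty=O_p(\delta),\qquad \|\chi\|_\infty=O_p(\beta),\quad\text{where }\chi=\Delta+s_n-\bar\Delta.$$

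THE MOMENTS. The $\widehat\Delta_i$ are conditionally independent. So the mean of (8) is the integral against $wr^*$ of the Taylor polynomial of $\phi(t+\bar\Delta)$ of degree $N$. The Taylor remainder is $O_p(\delta^{N+1})$. Put

$$F_\phi(s)=\int\phi(t)H(t-s_n+s)\,dt,\qquad U=\widehat\Psi-\mathbb E\widehat\Psi.$$

Changing variables in $t$ and using (5),

$$\widehat\Psi(\phi,w)=\int wF_\phi(\chi)\,d\theta+\Big(\int\phi Q\Big)\int wG^\top v\,d\theta+U(\phi,w)+O_p(\delta^{p_*-1}|v|)+o_p(n^{-1/2}). \tag{15}$$

The same holds with $w_0$ in place of $w$. Lemma 3 gives $U=O_p(n^{-1/2})$. Every term in (15) is linear in $\phi$. The expansion therefore also holds for random $\phi$ with $O_p(1)$ coefficients in a fixed finite-dimensional space, with $U$ extended linearly.

In particular, $\widehat\Psi(\phi^{(k)},w_0)=\int\phi^{(k)}H+O_p(\delta)$. The matrix with entries $(-1)^k\int\phi_l^{(k)}H$ is within $O(\epsilon)$ of the identity. So (9) has a unique solution with probability tending to one, and $\widehat\psi=\psi_P+O_p(\delta)$. Here $\psi_P$ is the nonrandom element of $\psi+\operatorname{span}(\phi_1,\ldots,\phi_M)$ with $\int\psi_P^{(k)}H=0$ for $1\le k\le M$. It satisfies $\psi_P=\psi+O(\epsilon)$.

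THE BIAS. Let $F=F_{\widehat\psi}$. Each of its derivatives is $O_p(1)$ near zero. Since $F_{\phi^{(k)}}=(-1)^kF_\phi^{(k)}$, equations (9) and (15) imply

$$\int w_0F^{(k)}(\chi)\,d\theta=O_p(\zeta),\qquad k=1,\ldots,M.$$

Expanding around zero gives

$$|F^{(k)}(0)|\le O_p(\zeta+\beta^{M+1-k})+\sum_{j=1}^{M-k}|F^{(k+j)}(0)|\,O_p(\beta^j).$$

Induction downward from $k=M$ yields $F^{(k)}(0)=O_p(\zeta+\beta^{M+1-k})$. Because $\int w=0$, it follows that

$$\int wF(\chi)\,d\theta=\int w[F(\chi)-F(0)]\,d\theta=O_p(\beta\zeta+\beta^{M+1}). \tag{16}$$

THE RECURSION. Let $\Gamma_P=\sum(\int\psi_PQ)\int wG^\top$. The function $Q$ is linear in $H'$, and $G$ is linear in $e^m$ and its gradient. Integrating by parts and using Lemma 2 and (7), we find that $\widehat\Gamma=\Gamma_P+O_p(\delta)$ and $\Gamma_P=\mathrm{Id}+O(\epsilon)$. By (15) and (16), the error after the update is

$$v^+=-\Gamma_P^{-1}\sum U(\psi_P,w)+O_p\big(n^{-\mu}|v|+(\ell^p+\delta^2)^{M+1}\big)+o_p(n^{-1/2}). \tag{17}$$

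The choice of $\ell$ gives $\ell^{p(M+1)}\le n^{-1/2}$ and $n\ell^d\ge1$. Also $\delta^{2(M+1)}=o(n^{-1/2})$, because

$$4(M+1)p\ge d+4p>2p+d+1.$$

Thus $v^+=O_p(n^{-1/2}+n^{-\mu}|v|)$. The hypothesis $v=O_p(\delta)$ is preserved, and after $\lceil1/(2\mu)\rceil$ updates the error is $O_p(n^{-1/2})$. The last update preserves this order, which proves (i).

THE LIMIT DISTRIBUTION. In case (ii), $\ell^{p(M+1)}=o(n^{-1/2})$ and $n\ell^d\to\infty$. So at the last update all remainders in (17) are $o_p(n^{-1/2})$. By Lemma 3, $U(\psi_P,w)$ may be replaced by $(\mathcal L_0-\mathbb E\mathcal L_0)[\psi_Pw]$.

In this centred average, replace $\bar a,\widetilde m,\widehat r,\widehat f$ by their true values. The summands change uniformly by $o_p(1)$, so the centred average changes by $o_p(n^{-1/2})$. With $W_P=\sum\psi_Pw$, regarded as a function of $x$, we get

$$\widehat a-a=-\Gamma_P^{-1}\frac1{n_0}\sum_{(Y,X)\text{ in the last subsample }0}\frac{W_P(X)[Y-r(X)]}{(X_1-a_1)^{d+1}f(X)}+o_p(n^{-1/2}).$$

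The summands are bounded and have mean zero, so the central limit theorem holds uniformly. As $\epsilon\to0$, their covariance tends uniformly to $\iint WW^\top/\omega$, with $\omega$ as in Lemma 1. By that lemma, choose $W$ to make this matrix close to $I_M^{-1}$. Then take the share $n_0/n$ in the last update close to one, and finally take $\epsilon$ small. ■

### A.3 Lemmas

**LEMMA 1.** *Let Assumption C hold with $M<K$, and put $\omega=(x_1-a_{01})^{d+1}f_0/\sigma_0^2$. Then $I_M$ is nonsingular. There are finite sums $W=\sum\psi w$ satisfying (6) and (7) for which $\iint WW^\top/\omega$ is arbitrarily close to $I_M^{-1}$.*

**LEMMA 2.** *For small $\epsilon$, uniformly on $\mathcal U_\epsilon$ and in each window,*
$$|\widetilde a-a|+\sup_\Theta|\widetilde m-m|+\sup_J|\widetilde H-H|=O_p(\delta).$$

**LEMMA 3.** *In an update with $v=O_p(\delta)$ and $n\ell^d\ge1$, we have $U(\phi,w)=O_p(n^{-1/2})$, and likewise for $w_0$. If $n\ell^d\to\infty$, then*
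$$U(\psi_P,w)=(\mathcal L_0-\mathbb E\mathcal L_0)[\psi_Pw]+o_p(n^{-1/2}).$$

PROOF OF LEMMA 1. All functions refer to $P_0$. Orthogonality in this proof is in $L^2(O,dt\,d\theta)$. Since $E[D^2/\sigma^2]=\iint D^2\omega$ and $\omega$ is bounded above and below, the two norms are equivalent.

Let $\mathcal V=\operatorname{span}(H',\ldots,H^{(M)})$. By analyticity, $Q,H',\ldots,H^{(M)}$ are linearly independent on every interval. Also, a function that is locally in $\mathcal V$ on an interval is in $\mathcal V$ on the whole interval.

Let $\mathcal W$ be the span of the scalar products $\psi w$ satisfying (6), over all windows. Clearly $\mathcal W\perp\mathcal T_M$. Suppose that $b^\top S\in\mathcal T_M$. In any window we can choose $\psi\perp\mathcal V$ with $\int\psi Q=1$. Then $\int w\,b^\top G=0$ whenever $\int w=0$. So $b^\top G$ is locally constant, hence constant, and $b=0$ by C2. Thus $I_M$ is nonsingular.

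We next show that $\mathcal W^\perp\subset\mathcal T_M$. Let $T\perp\mathcal W$. For an open interval $J$, put

$$\Theta_J=\{\theta:\overline J\times\{\theta\}\subset O\}.$$

This set is open. Call $J$ admissible if $\Theta_J$ is nonempty. For each $\psi\in C_c^\infty(J)$ orthogonal to $\mathcal V$, the integral $\int\psi T\,dt$ is almost everywhere constant on $\Theta_J$. Countably many such $\psi$ are dense in the orthogonal complement of $\mathcal V$ in $L^2(J)$. Hence there is $\phi_J\in L^2(J)$ such that

$$T(\cdot,\theta)-\phi_J\in\mathcal V\quad\text{on }J,\text{ for almost every }\theta\in\Theta_J.$$

If admissible intervals $J$ and $J'$ overlap, then $\Theta_{J\cap J'}\supset\Theta_J\cup\Theta_{J'}$. Therefore $\phi_J-\phi_{J'}\in\mathcal V$ on the overlap. Cover $(t_-,t_+)$ by a locally finite chain of admissible intervals in which only consecutive members overlap. Adding elements of $\mathcal V$ successively, we join the $\phi_J$ into one locally square integrable function $\phi$.

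Using admissible intervals with rational endpoints, we see that $T(\cdot,\theta)-\phi$ is locally in $\mathcal V$ for almost every $\theta$. The sections of $O$ are intervals, so

$$T=\phi(t)+\sum_{k=1}^Mc_k(\theta)H^{(k)}(t)$$

for measurable functions $c_k$.

It remains to check integrability. By C3, every section that reaches above $t_+-\eta$ contains $(t_+-3\eta,t_+-\eta)$. Fix a nondegenerate compact subinterval $J_+$ of it. On those sections, linear independence gives

$$\sum_kc_k(\theta)^2\le C\int_{J_+}(T^2+\phi^2)\,dt.$$

So $\sum_kc_kH^{(k)}$, and hence $\phi$, is square integrable on $O\cap\{t>t_+-\eta\}$. The same argument applies near $t_-$. Thus $\phi$ and $\sum_kc_kH^{(k)}$ each belong to $L^2(O)$. Approximate $\phi$ by smooth functions. For the second term, set all the $c_k$ to zero where $\sum_kc_k^2$ is large, and then smooth them. This shows that $T\in\mathcal T_M$.

It follows that $\mathcal W$ is dense in $\mathcal T_M^\perp$. Every coordinate of $W^*=\omega I_M^{-1}S^*$ lies in $\mathcal T_M^\perp$, and

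$$\iint W^*S^\top=\mathrm{Id},\qquad \iint W^*W^{*\top}/\omega=I_M^{-1}.$$

Approximate $W^*$ by a vector $W$ with coordinates in $\mathcal W$, and premultiply by $(\iint WS^\top)^{-1}$. ■

PROOF OF LEMMA 2. The truth is a candidate in the minimization, so the fitted regression is within $O_p(\delta)$ of $r$ on $\Omega'$. Use the coordinates (4) with $\bar a=\widetilde a$, and put $v=\widetilde a-a$. For small $\epsilon$, each window is mapped into $\Omega'$. The fitted regression there is $\widetilde H(t)$, while the true index is

$$t+\Delta(\theta)+e^{-t}G_1(\theta)^\top v+O(|v|^{p_*}),\qquad G_1=e^{-\Delta}G.$$

Compare two points of a window that have the same $t$. Their fitted values agree and $H'\ge1/B$, so

$$\Delta(\theta)-\Delta(\theta')+e^{-t}[G_1(\theta)-G_1(\theta')]^\top v=O_p(\delta)+O(|v|^{p_*}). \tag{18}$$

Using two fixed values of $t$ shows that $[G_1(\theta)-G_1(\theta')]^\top v$ obeys the same bound.

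By (7) and $\int w=0$, the differences $G_0(\theta)-G_0(\theta')$, taken within windows, together span $\mathbb R^{d+1}$. By interpolation between the supremum and $C^p$ norms, $G_1\to G_0$ uniformly as $\epsilon\to0$. Hence $|v|\le O_p(\delta)+C|v|^{p_*}$ for small $\epsilon$, with $C$ not depending on $\epsilon$. Since $|v|\le2\epsilon$ and $p_*>1$, the last term can be absorbed, and $v=O_p(\delta)$.

Now take $\theta'=\theta_*$ in (18). Since $\Delta(\theta_*)=0$, this bounds $\Delta$. Finally, (5) at $\theta_*$ bounds $\widetilde H-H$. ■

PROOF OF LEMMA 3. Variances and covariances are conditional on the earlier subsamples. Boundedness of $Y$, $\widehat r$, $f$ and $1/\widehat f$ gives

$$|\operatorname{cov}(\mathcal L_i[A],\mathcal L_i[A'])|\le\frac Cn\Big(\iint|AA'|+\iint|A|\iint|A'|\Big).$$

Let $R(\theta,\theta')=\operatorname{cov}(\widehat\Delta_i(\theta),\widehat\Delta_i(\theta'))$ and $\nu=\sup_\theta\mathbb E\widehat\Delta_i(\theta)^2$, with $\theta,\theta'$ in the supports of $w$ and $w_0$. The last display and $\|\bar\Delta\|_\infty=O_p(\delta)$ imply

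$$\iint|R|\,d\theta\,d\theta'\le C/n,\qquad \nu=O_p\big(\delta^2+(n\ell^d)^{-1}\big).$$

For $j\ge1$, put $\Pi_j=\prod_{i\le j}\widehat\Delta_i$. By independence, $\mathbb E\Pi_j^2\le\nu^j$ and

$$|\operatorname{cov}(\Pi_j(\theta),\Pi_j(\theta'))|=\big|[\bar\Delta(\theta)\bar\Delta(\theta')+R]^j-[\bar\Delta(\theta)\bar\Delta(\theta')]^j\big|\le j\nu^{j-1}|R|.$$

Condition further on subsamples $1,\ldots,N$ and apply the law of total variance. Each coordinate of the $j$th term of (8) has variance at most

$$\frac Cn\Big[\nu^j+\nu^{j-1}\sup_\theta\Big(\int\phi^{(j)}r^*dt\Big)^2\Big].$$

The term with $j=0$ has variance $O(1/n)$. This proves the first claim.

If $n\ell^d\to\infty$, then $\nu=o_p(1)$, so the centred terms with $j\ge2$ are $o_p(n^{-1/2})$. For $j=1$ and $\phi=\psi_P$, we have

$$\int\psi_P'r^*dt=\int\psi_P'H\,dt+O_p(\delta)=O_p(\delta).$$

That centred term is therefore $o_p(n^{-1/2})$ as well. ■

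## References

[1] Aronow, P. M. and P. Lopatto (2026), "Nearly-Minimax Variance Estimation under Rough Random Design," arXiv:2607.13170.

[2] Birgé, L. and P. Massart (1995), "Estimation of Integral Functionals of a Density," *Annals of Statistics*, 23, 11-29.

[3] Blackorby, C., R. Boyce and R. R. Russell (1978), "Estimation of Demand Systems Generated by the Gorman Polar Form: A Generalization of the S-Branch Utility Tree," *Econometrica*, 46, 345-363.

[4] Bonhomme, S., K. Jochmans and M. Weidner (2024), "A Neyman-Orthogonalization Approach to the Incidental Parameter Problem," working paper.

[5] Chamberlain, G. (1992), "Efficiency Bounds for Semiparametric Regression," *Econometrica*, 60, 567-596.

[6] Chambers, R. G. and R. Färe (1998), "Translation Homotheticity," *Economic Theory*, 11, 629-641.

[7] Giné, E. and R. Nickl (2016), *Mathematical Foundations of Infinite-Dimensional Statistical Models*, Cambridge University Press.

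[8] Lewbel, A. and O. Linton (2003), "Nonparametric Estimation of Homothetic and Homothetically Separable Functions," cemmap working paper CWP14/03.

[9] Lewbel, A. and O. Linton (2007), "Nonparametric Matching and Efficient Estimators of Homothetically Separable Functions," *Econometrica*, 75, 1209-1227.

[10] Mackey, L., V. Syrgkanis and I. Zadik (2018), "Orthogonal Machine Learning: Power and Limitations," *Proceedings of the 35th International Conference on Machine Learning*.

[11] Matzkin, R. L. (1992), "Nonparametric and Distribution-Free Estimation of the Binary Threshold Crossing and the Binary Choice Models," *Econometrica*, 60, 239-270.

[12] Newey, W. K. (1994), "The Asymptotic Variance of Semiparametric Estimators," *Econometrica*, 62, 1349-1382.

[13] Newey, W. K. and J. M. Robins (2018), "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation," working paper.

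[14] Ritov, Y. and P. J. Bickel (1990), "Achieving Information Bounds in Non and Semiparametric Models," *Annals of Statistics*, 18, 925-938.

[15] Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008), "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," arXiv:0805.3040.

[16] Robins, J. M. and Y. Ritov (1997), "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models," *Statistics in Medicine*, 16, 285-319.

[17] Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009), "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305-1321.

[18] Stone, C. J. (1982), "Optimal Global Rates of Convergence for Nonparametric Regression," *Annals of Statistics*, 10, 1040-1053.

[19] Stone, R. (1954), "Linear Expenditure Systems and Demand Analysis: An Application to the Pattern of British Demand," *Economic Journal*, 64, 511-527.

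[20] van der Vaart, A. W. and J. A. Wellner (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

[21] Wang, L., L. D. Brown, T. T. Cai and M. Levine (2008), "Effect of Mean on Variance Function Estimation in Nonparametric Regression," *Annals of Statistics*, 36, 646-664.

[22] Waterman, R. P. and B. G. Lindsay (1996), "Projected Score Methods for Approximating Conditional Scores," *Biometrika*, 83, 1-13.

[23] Zhou, F., P. Li and C.-H. Zhang (2021), "High-Order Statistical Functional Expansion and Its Application to Some Nonsmooth Problems," arXiv:2112.15591.
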